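# A Short Proof of the Eigenvalue Theorem for Transverse Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wensing and Slotine showed that an autonomous system with a compact, equilibrium-free transverse contraction region admits differential coordinates in which the symmetric part of the generalized Jacobian has one zero eigenvalue and all others uniformly negative. This paper gives a short, self-contained proof. The coordinates are a rank-one modification of those supplied by the given metric: the component of a displacement along the flow is replaced by its limit in forward time. They retain the original contraction rate, and they are smooth when the system and metric are. We also show that equilibria must be excluded from the statement, and that a connected region containing one is a contraction region.

## 1. Introduction

Rhythmic behaviors such as walking and swimming are often modeled by attracting limit cycles. In robotics, this idea underlies rhythmic dynamic movement primitives (Ijspeert et al., 2013). An oscillator of this kind recovers from a perturbation except for a shift in phase. Because the shift persists, the oscillator is not contracting in the sense of Lohmiller and Slotine (1998). Transverse contraction (Manchester and Slotine, 2014a) accommodates this by asking only that displacements orthogonal to the flow shrink. It extends criteria of Borg (1960) and Hartman and Olech (1962), and is related to the horizontal contraction of Forni and Sepulchre (2014).

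For interconnections, it is useful to have coordinates in which no displacement grows and all directions but one contract. In terms of the generalized Jacobian $F$, the requirement is $\lambda_1(F_s)=0$ and $\lambda_2(F_s)<0$. This property enters the feedback results of Manchester and Slotine (2014a), and links transverse contraction to weak contraction (Manchester and Slotine, 2014b).

A construction was sketched by Manchester and Slotine (2014a, Theorem 4). The only detailed proof we know is that of Wensing and Slotine (2016, Theorem 1). It starts from a singular metric, given as an improper integral by a result of Chen and Slotine (2012), and chooses a moving frame orthogonal to the flow. It then solves two matrix differential equations by two further improper integrals, and scales a free weight to make the result positive definite. In related work, Giesl (2018a,b) builds transverse metrics from an exponentially stable orbit using Floquet theory, and Yi and Manchester (2021) connect such metrics with Koopman methods.

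The contribution of this paper is a proof that needs two applications of the product rule and one scalar limit. It uses no converse theorem, moving frame, matrix Lyapunov equation or auxiliary parameter, nor the existence of a limit cycle. It also determines $F_s$ exactly, as the symmetric generalized Jacobian of the given metric with its row and column along the flow set to zero. Smoothness of the coordinates, which the earlier proof does not verify, follows from a separate elementary estimate.

The ingredients have a history. Splitting a displacement along and across the flow is classical in orbital stability (see Leonov, 2006), and estimates like (5) below appear near a stable orbit in Giesl (2018b, Lemma 3.4). The limit we take is the differential of the asymptotic phase (Guckenheimer, 1975), which is, up to normalization, the temporal 1-form of Wilshin et al. (2022). It is also implicit in the cross term of Wensing and Slotine, in whose notation it equals $\delta z_1+M_{21}^T\delta z_2$. The simplification comes from using this quantity as a coordinate and keeping the given metric in the transverse directions.

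Section 2 fixes definitions. Section 3 states and proves the theorem, and Section 4 treats regions that contain an equilibrium. Section 5 closes with a brief discussion.

## 2. Contraction Preliminaries

Consider an autonomous system on $\mathbb R^n$, $n\ge2$, together with its differential dynamics

$$
\dot x=f(x),\qquad \delta\dot x=A(x)\,\delta x,\qquad A=\frac{\partial f}{\partial x}. \tag{1}
$$

Write $\phi_t$ for the flow and $\Phi(t,x)=D\phi_t(x)$, so that $\delta x(t)=\Phi(t,x)\,\delta x(0)$. A dot denotes differentiation along solutions. Since $\dot f=Af$, the vector field is itself a solution of the differential dynamics. For a square matrix $F$, let $F_s=\frac12(F+F^T)$, with eigenvalues $\lambda_1(F_s)\ge\dots\ge\lambda_n(F_s)$.

**Definition 1** (Manchester and Slotine, 2014a). Let $\mathcal K$ be compact and strictly forward invariant, meaning that $\phi_t(\mathcal K)\subset\operatorname{int}\mathcal K$ for $t>0$. Let $M(x)$ be symmetric positive definite, and put $H=\dot M+A^TM+MA$. Then $\mathcal K$ is a *transverse contraction region* with metric $M$ and rate $\lambda>0$ if, at every point of $\mathcal K$,

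$$
w^THw\le-2\lambda\,w^TMw\qquad\text{whenever } f^TMw=0. \tag{2}
$$

We take $f$ and $M$ to be smooth ($C^\infty$) on a neighborhood of $\mathcal K$. Remark 1 covers $C^1$ data.

An invertible matrix $\Theta(x)$ defines differential coordinates $\delta y=\Theta\,\delta x$. They satisfy $\delta\dot y=F\,\delta y$, where $F=(\dot\Theta+\Theta A)\Theta^{-1}$ is the *generalized Jacobian*. Hence

$$
\frac{d}{dt}|\delta y|^2=2\,\delta y^TF_s\,\delta y .
$$

The region is a *contraction region* if some $\Theta$ makes $\lambda_1(F_s)$ uniformly negative on it.

For the choice $\Theta_0=M^{1/2}$, the symmetric part of the generalized Jacobian is

$$
S=\tfrac12\,\Theta_0^{-1}H\,\Theta_0^{-1}.
$$

Where $f\neq0$, define the unit flow direction and the projection orthogonal to it by

$$
u=\frac{\Theta_0f}{|\Theta_0f|},\qquad P=I-uu^T .
$$

Condition (2) then says that $v^TSv\le-\lambda|v|^2$ for all $v\perp u$.

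## 3. Eigenstructure of Transverse Contracting Systems

### 3.1 A Motivating Example

Suppose a phase displacement $s$ and a scalar transverse displacement $w$ obey $\dot s=cw$ and $\dot w=-\lambda w$, with $c\ne0$. The symmetric part of the Jacobian has determinant $-c^2/4$, so it has a positive eigenvalue. Now replace $s$ by its eventual value $s+cw/\lambda$. This quantity is constant in time, and the Jacobian becomes $\operatorname{diag}(0,-\lambda)$. The same replacement works in general.

### 3.2 The General Case

**Theorem 1.** *Let $\mathcal K$ be a compact transverse contraction region with metric $M$ and rate $\lambda$, containing no equilibrium. Then there is a smooth $\Theta(x)$ on $\mathcal K$, with $\Theta$ and $\Theta^{-1}$ bounded, whose generalized Jacobian satisfies*

$$
F_s=PSP.
$$

*In particular, $\lambda_1(F_s)=0$ and $\lambda_2(F_s)\le-\lambda$ at every point of $\mathcal K$.*

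**Proof.** *Step 1: split the displacement.* Along a solution of (1) starting at $x\in\mathcal K$, write

$$
\delta x=sf+w,\qquad s=\frac{f^TM\,\delta x}{f^TMf},\qquad f^TMw=0 .
$$

Both $\delta x$ and $f$ solve the differential dynamics, so $\dot w=Aw-\dot sf$. The product rule and $f^TMw=0$ give

$$
\frac{d}{dt}\,(w^TMw)=w^THw, \tag{3}
$$

$$
0=\frac{d}{dt}\,(f^TMw)=f^THw-\dot s\,f^TMf. \tag{4}
$$

By (2) and (3), $w^TMw$ decays at rate $2\lambda$. By (4), $|\dot s|$ is at most a constant times $|w|$, because $\mathcal K$ is compact and $f\ne0$ on it. Therefore

$$
|w(t)|+|\dot s(t)|\le Ce^{-\lambda t}\,|\delta x(0)|, \tag{5}
$$

with $C$ independent of $x\in\mathcal K$.

*Step 2: take the limit.* By (5), $s(t)$ converges, uniformly over $x\in\mathcal K$ and $|\delta x(0)|\le1$. The limit is linear in $\delta x(0)$, so it defines a continuous row vector $p(x)$ through

$$
p(x)\,\delta x(0)=\lim_{t\to\infty}s(t).
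$$

The solution $\delta x=f$ has $s\equiv1$, so $pf=1$. Restarting a solution at a later time does not change its limit, so $p\,\delta x$ is constant along solutions. Equivalently,

$$
p(\phi_t(x))\,\Phi(t,x)=p(x). \tag{6}
$$

In particular $p$ is differentiable along the flow, with $\dot p=-pA$.

*Step 3: use the limit as a coordinate.* Set

$$
\Theta=P\,\Theta_0+u\,p .
$$

Since $\Theta_0f$ is parallel to $u$ and $\Theta_0w$ is orthogonal to $u$,

$$
\delta y=\Theta\,\delta x=\Theta_0w+(p\,\delta x)\,u
$$

is an orthogonal decomposition, with $P\,\delta y=\Theta_0w$. If $\delta y=0$, then $w=0$ and $s=p\,\delta x=0$. Thus $\Theta$ is invertible, and $\Theta$ and $\Theta^{-1}$ are bounded by compactness.

Now $|\delta y|^2=w^TMw+(p\,\delta x)^2$, and the last term is constant in time. By (3),

$$
2\,\delta y^TF_s\,\delta y=\frac{d}{dt}|\delta y|^2=w^THw=2\,\delta y^TPSP\,\delta y .
$$

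The initial point and displacement are arbitrary, so $F_s=PSP$. This matrix annihilates $u$ and, by (2), is at most $-\lambda I$ on $u^\perp$. The eigenvalue claims follow. Appendix A.1 checks that $p$, and hence $\Theta$, is smooth. ∎

**Remark 1.** Steps 1–3 use only that $f$ and $M$ are $C^1$, and strictness of the forward invariance plays no role in them. Under these weaker assumptions they give a continuous $\Theta$ with continuous $\dot\Theta$, which is all that is needed to define $F$. The conclusions about $F_s$ are unchanged.

**Remark 2.** On a periodic orbit in $\mathcal K$, every construction must produce $p$. Indeed, let $\Theta$ be any differential change of coordinates with $F_s\le0$. Along the orbit, $|\Theta f|$ is nonincreasing and periodic, hence constant. Semidefiniteness then gives $F_s\Theta f=0$, so $(\Theta f)^T\Theta\,\delta x$ is constant along each solution of the differential dynamics. Letting $t\to\infty$ and using (5) yields $p=f^T\Theta^T\Theta/|\Theta f|^2$ on the orbit.

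## 4. Regions Containing an Equilibrium

The assumption $f\neq0$ is not written in Theorem 1 of Wensing and Slotine (2016), but their proof uses it when dividing by $|f|$. It cannot be dropped. For $\dot x=-x$, the closed unit ball satisfies Definition 1 with $M=I$ and $\lambda=1$. At the origin $\dot\Theta=0$, so $F=-I$ for every choice of $\Theta(x)$, and $\lambda_1(F_s)=0$ is impossible.

The following result describes the excluded case. It is not used in the proof of Theorem 1. That solutions then converge to the equilibrium was noted by Manchester and Slotine (2014a).

**Proposition 1.** *If a compact, connected transverse contraction region $\mathcal K$ contains an equilibrium $x^*$, then all solutions in $\mathcal K$ converge to $x^*$, and $\mathcal K$ is a contraction region for some smooth $\Theta$.*

**Proof.** See Appendix A.2.

## 5. Discussion

Theorem 1 and Proposition 1 together cover every compact, connected transverse contraction region. Either the region is contracting, or it admits coordinates with exactly one neutral direction and contraction at the original rate in all others.

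In the second case, the formula $F_s=PSP$ does not involve $p$. The eigenvalues that enter combination arguments can therefore be computed pointwise from $f$ and $M$, without integrating a trajectory. The limit is needed only when the coordinates themselves are required, for instance to express a coupling term.

## References

Borg, G. (1960). A condition for the existence of orbitally stable solutions of dynamical systems. *Kungl. Tekn. Högsk. Handl. Stockholm*, 153.

Chen, L. and Slotine, J.J.E. (2012). Note on metrics in contraction analysis. NSL report, MIT. As cited by Wensing and Slotine (2016).

Forni, F. and Sepulchre, R. (2014). A differential Lyapunov framework for contraction analysis. *IEEE Trans. Automatic Control*, 59(3), 614–628.

Giesl, P. (2018a). Converse theorem on a contraction metric for a periodic orbit. arXiv:1808.02689.

Giesl, P. (2018b). On a matrix-valued PDE characterizing a contraction metric for a periodic orbit. arXiv:1808.02691.

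Guckenheimer, J. (1975). Isochrons and phaseless sets. *J. Math. Biol.*, 1, 259–273.

Hartman, P. and Olech, C. (1962). On global asymptotic stability of solutions of differential equations. *Trans. Amer. Math. Soc.*, 104, 154–178.

Ijspeert, A.J., Nakanishi, J., Hoffmann, H., Pastor, P., and Schaal, S. (2013). Dynamical movement primitives: Learning attractor models for motor behaviors. *Neural Computation*, 25(2), 328–373.

Leonov, G.A. (2006). Generalization of the Andronov–Vitt theorem. *Regular and Chaotic Dynamics*, 11(2), 281–289.

Lohmiller, W. and Slotine, J.J.E. (1998). On contraction analysis for non-linear systems. *Automatica*, 34(6), 683–696.

Manchester, I.R. and Slotine, J.J.E. (2014a). Transverse contraction criteria for existence, stability, and robustness of a limit cycle. *Systems & Control Letters*, 63, 32–38. Theorem numbers refer to arXiv:1209.4433.

Manchester, I.R. and Slotine, J.J.E. (2014b). Combination properties of weakly contracting systems. arXiv:1408.5174.

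Wensing, P.M. and Slotine, J.J.E. (2016). Sparse control for dynamic movement primitives. arXiv:1611.05066.

Wilshin, S., Kvalheim, M.D., Scott, C., and Revzen, S. (2022). Estimating phase from observed trajectories using the temporal 1-form. arXiv:2203.04498.

Yi, B. and Manchester, I.R. (2021). On the equivalence of contraction and Koopman approaches for nonlinear stability and control. arXiv:2103.15033.

## Appendix A. Remaining Proofs

### A.1 Smoothness of $p$

By (4), $\dot s=b(x)\,\delta x$ for a row vector $b$ that is smooth near $\mathcal K$. Hence

$$
p=\frac{f^TM}{f^TMf}+\int_0^\infty q_t\,dt,\qquad q_t(x)=b(\phi_t(x))\,\Phi(t,x),
$$

and $|q_t|\le Ce^{-\lambda t}$ on $\mathcal K$ by (5). We show that all spatial derivatives of $q_t$ also decay exponentially, using the argument behind Landau's classical interpolation inequality.

*The derivatives grow at most polynomially.* By (5), $s$ and $w$ stay bounded, so $\Phi(t,x)$ is bounded uniformly in $t\ge0$ and $x\in\mathcal K$. For $k\ge2$, differentiating $\dot x=f(x)$ in the initial condition gives

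$$
\frac{d}{dt}D^k\phi_t=A\,D^k\phi_t+R_k(t),\qquad D^k\phi_0=0 .
$$

Here $R_k(t)$ is a polynomial in $D\phi_t,\dots,D^{k-1}\phi_t$. Its coefficients are derivatives of $f$ at $\phi_t(x)\in\mathcal K$, and so are bounded. By variation of constants,

$$
D^k\phi_t(x)=\int_0^t\Phi(t-\tau,\phi_\tau(x))\,R_k(\tau)\,d\tau .
$$

Induction on $k$ shows that each $D^k\phi_t$ is bounded on $\mathcal K$ by a polynomial in $t$. The same then holds for each spatial derivative of $q_t$.

*The derivatives decay exponentially.* Let $g_t$ be an entry of $q_t$ or of one of its spatial derivatives. Suppose that $g_t$ decays exponentially, uniformly on each compact subset of $\operatorname{int}\mathcal K$. Fix such a subset $L$, and choose $h_0>0$ so that its closed $h_0$-neighborhood $L'$ lies in $\operatorname{int}\mathcal K$. Then $|g_t|\le C'e^{-ct}$ on $L'$ for some $C',c>0$. For $0<h\le h_0$, Taylor's formula gives

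$$
\sup_L|\partial_ig_t|\le\frac2h\,\sup_{L'}|g_t|+\frac h2\,\sup_{L'}|\partial_i^2g_t| .
$$

With $h=h_0e^{-ct/2}$, the right side is at most $e^{-ct/2}$ times a polynomial in $t$. So $\partial_ig_t$ decays exponentially on $L$. By induction this holds for derivatives of every order.

We may therefore differentiate under the integral any number of times, and $p$ is smooth on $\operatorname{int}\mathcal K$. Finally, (6) gives $p(x)=p(\phi_1(x))\,\Phi(1,x)$. Since $\phi_1(\mathcal K)\subset\operatorname{int}\mathcal K$, the right side is smooth on a neighborhood of $\mathcal K$. ∎

### A.2 Proof of Proposition 1

At any equilibrium in $\mathcal K$, condition (2) applies to every $w$ and reads $A^TM+MA\le-2\lambda M$. The equilibrium is thus exponentially stable, and its basin is relatively open in $\mathcal K$. Let $E$ be the set of points of $\mathcal K$ that lie in no such basin. It is compact, forward invariant and free of equilibria, so $|f|\ge3\varepsilon$ on $E$ for some $\varepsilon>0$.

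*The set $E$ is relatively open.* Step 1 of Theorem 1 applies on any interval $[0,T]$ during which a solution in $\mathcal K$ satisfies $|f|\ge\varepsilon$. It gives $\|\Phi(T,\cdot)\|\le C_\varepsilon$ at the initial point, with $C_\varepsilon\ge1$ independent of that point and of $T$.

Given $x\in E\cap\operatorname{int}\mathcal K$, take a closed ball $B\subset\mathcal K$ about $x$. Choose its radius $\rho$ so small that $f$ varies by at most $\varepsilon$ between points of $\mathcal K$ within distance $C_\varepsilon\rho$. The function

$$
m(t)=\min_{y\in B}|f(\phi_t(y))|
$$

is continuous, and $m(0)\ge2\varepsilon$. If $m\ge\varepsilon$ on $[0,T]$, the mean value inequality gives $|\phi_T(y)-\phi_T(x)|\le C_\varepsilon\rho$ for $y\in B$, and so $m(T)\ge2\varepsilon$. Hence $m$ never falls to $\varepsilon$, and $B\subset E$. For a boundary point $x\in E$, apply this at $\phi_1(x)$ and use $E=\mathcal K\cap\phi_1^{-1}(E)$.

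The set $E$ and the basins now partition $\mathcal K$ into relatively open sets. By connectedness, all of $\mathcal K$ lies in the basin of $x^*$.

*A contraction metric.* By continuity, $H\le-\lambda M$ on a neighborhood of $x^*$. By stability and compactness, all solutions from $\mathcal K$ remain in that neighborhood after a common time. Thus $\Phi(t,x)\to0$ uniformly on $\mathcal K$. Choose $t_0>0$ with $\|\Phi(t_0,x)\|\le\frac12$ on $\mathcal K$, and define the smooth positive definite matrix

$$
G(x)=\int_0^{t_0}\Phi(t,x)^T\Phi(t,x)\,dt .
$$

Along solutions,

$$
\frac{d}{dt}\,(\delta x^TG\,\delta x)=|\delta x(t+t_0)|^2-|\delta x(t)|^2\le-\tfrac34\,|\delta x(t)|^2 .
$$

So $\Theta=G^{1/2}$ gives $\lambda_1(F_s)\le-3/(8\max_{\mathcal K}\|G\|)<0$ throughout $\mathcal K$. ∎
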